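\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Null-Steering Beam Training Algorithm with Optimal Gain over Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In millimeter wave communications, adaptive beam training improves on exhaustive search by deciding how many training symbols each codebook beam receives. In this paper, we ask how much can be gained if the single RF chain may also receive with superpositions of the beams, without knowing the channel phases. We propose an algorithm that keeps a null on its current channel estimate and reads the best beam from where the null has been. For $L$ orthonormal beams, it multiplies the misalignment exponent of exhaustive search by at least $2L/(L-1+H_{L-1})$ on every channel, where $H_n$ is the $n$-th harmonic number. We prove that no algorithm guarantees more, and that every algorithm confined to the codebook guarantees strictly less. If at most $S\ge2$ beams carry signal, the optimal factor is exactly $2L/(L-1+H_{S-1})$. For two beams, one RF chain attains the exponent of a fully digital receiver on every channel, whereas phase control alone guarantees exactly $8/9$ of it.
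\end{abstract}

\begin{IEEEkeywords}
Millimeter wave communication, beam training, misalignment probability, null steering
\end{IEEEkeywords}

\section{Introduction}
Millimeter wave (mmWave) links need narrow beams to overcome their path loss. A base station with one RF chain usually finds its beam by training: it receives known symbols and then selects the strongest of $L$ beams in a codebook. Exhaustive search divides the symbols evenly among the beams. Its misalignment probability decays exponentially in the number of symbols, with the exponent found in \cite{liu}.

Several adaptive methods have been compared with this baseline. Tang \emph{et al.} \cite{tang} applied successive rejects \cite{abm} to the matched-filter energies, so that strong beams receive more symbols. They argued, without a formal proof, that this beats exhaustive search in practical situations. Li \emph{et al.} \cite{li} proved an improvement for a two-stage search with ideal beams. For real Gaussian bandits, Imbens, Qin and Wager \cite{iqw} found rejection schedules that beat uniform sampling on every instance when $L\ge3$. Optimizing their bound gives the factor $2L/(L+1+H_{L-1})$, where $H_n=\sum_{i=1}^n1/i$ and $H_0=0$. Under another normalization, Khair and Komiyama \cite{kk} showed that the best schedule attains at least $11/12$ of the optimum over all sampling rules. With two arms, uniform sampling cannot be improved \cite{kcg}. These results concern measuring one candidate at a time. Other training beams are common in angle acquisition, e.g., \cite{chiu}, but to our knowledge the best improvement that they can guarantee has not been studied.

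In this paper, we determine that improvement for every $L$, both for arbitrary and for sparse channels. The optimal algorithm reverses the usual principle of favoring strong beams. It receives only in directions orthogonal to its own channel estimate, and with two beams it selects the one that it has used \emph{less}. It strictly improves the exponent of the algorithm in \cite{tang} on every channel when run with the same proportions. We also find the exact trade-off between channels with few and with many competing beams, and the exact optimum under the normalization of \cite{kk}.

\section{System Description and Problem Formulation}
We use the uplink setting of \cite{tang}. A single-antenna user sends $N$ training symbols of power $P_T$ over a fixed unknown channel $\mathbf h\in\mathbb C^{N_R}$, and the antenna noises are i.i.d.\ $\mathcal{CN}(0,\sigma^2)$. The codebook consists of the $L\ge2$ rows of a matrix $\mathbf F$. We assume that they are orthonormal, as in the DFT codebook. The normalized effective channel is $\bx=\sqrt{P_T}\,\mathbf F\mathbf h/\sigma\in\mathbb C^L$. Receiving symbol $t$ with the beam $\bw_t^\dag\mathbf F$, where $\|\bw_t\|=1$, gives after normalization
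\begin{equation}\label{model}
y_t=\bw_t^\dag\bx+z_t,\qquad z_t\sim\mathcal{CN}(0,1)\ \text{i.i.d.}
\end{equation}
We also allow $\|\bw_t\|<1$ in \eqref{model}. Then \eqref{model} covers every unit-norm receive beam when $\mathbf h$ lies in the span of the codebook. Such channels suffice for our converses, and our algorithms do not see any other component of $\mathbf h$.

An algorithm knows $N$, chooses each $\bw_t$ from past observations and independent randomness, and outputs an index $\hat l$. It is \emph{codebook-limited} if every $\bw_t$ is a standard basis vector $\be_l$. A general $\bw_t$ requires amplitude and phase control, as assumed in \cite{li}, which two phase shifters per antenna provide \cite{zmk}. This is more than \cite{tang} assumes, so our converses also cover the hardware considered there.

Let $a_l=|x_l|$, with ordered values $a_{(1)}>a_{(2)}\ge\cdots\ge a_{(L)}$, and let $l_{\rm opt}$ be the index of the largest. Define the gaps $\delta_{(l)}=a_{(1)}-a_{(l)}$ and $\delta=\delta_{(2)}$. (The gaps in \cite{tang} are $\sqrt2$ times these.) With $p_{\rm miss}=\Pr\{\hat l\ne l_{\rm opt}\}$, the exponent of an algorithm is
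\[
E(\bx)=\liminf_{N\to\infty}-\tfrac1N\log p_{\rm miss}.
\]
Exhaustive search has exponent $\delta^2/(2L)$ \cite{liu}. We therefore define the \emph{gain} of an algorithm on a class $\cX$ as
\[
G(\cX)=\inf_{\bx\in\cX}\frac{E(\bx)}{\delta^2/(2L)},
\]
and the problem is to maximize it. For real $S\ge1$, let
\[
\cX_S=\Big\{\bx:\ \delta>0,\ \sum_{l\ge2}a_{(l)}^2\le(S-1)a_{(2)}^2\Big\}.
\]
Among channels with a unique best beam, $\cX_L$ contains all of them, and $\cX_S$ contains those with at most $S$ nonzero entries. The class $\cX_1$ is the ideal-beam model. Finally, let $\cX_{\rm sp}$ be the model simulated in \cite{tang}: one path of arbitrary nonzero gain and angle, a half-wavelength uniform linear array with $N_R=L$, and the DFT codebook, with ties excluded.

\begin{lemma}\label{lem:sp}
$\cX_1\subseteq\cX_{\rm sp}\subseteq\cX_{13/3}$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Let $d\in[0,\frac12)$ be the offset of the path from the nearest beam, in units of the DFT spacing. The case $d=0$ gives exactly $\cX_1$. For $d>0$, scale $\bx$ so that $\|\bx\|^2=\pi^2/\sin^2(\pi d)=\sum_{n\in\mathbb Z}(n-d)^{-2}$. A beam at offset $d'$ then has amplitude $\pi/|L\sin(\pi d'/L)|$, so $a_{(1)}\ge1/d$ and $a_{(2)}\ge1/(1-d)$. Since $|n-d|\ge|n|(1-d)$,
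\[
\sum_{l\ge2}a_{(l)}^2\le\sum_{n\ne0}\frac1{(n-d)^2}\le\frac{\pi^2/3}{(1-d)^2}\le\frac{10}3a_{(2)}^2.\qedhere
\]
\end{proof}

\section{A Null-Steering Beam Training Algorithm and Performance Analysis}
In this section, we describe the algorithm and prove two lemmas. The first shows that the algorithm rarely collects much signal energy. The second shows that it cannot discard the optimal beam without collecting much signal energy. Together they bound the misalignment probability.

With $k$ surviving beams, successive rejects spends $k$ symbols per round. However, multiplying $\bx$ by a complex scalar does not change the best beam, so the dimension along $\bx$ is wasted. This direction is unknown, and a short separate stage for estimating it would fail too often to preserve the exponent. We therefore let the same symbols serve both purposes. Adaptive nulling is classical in interference suppression \cite{compton}. Here it is applied to the desired signal.

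Let $\bb_r=\sum_t\bw_ty_t$ be the matched-filter output after $r$ rounds. For a set $\cA$ of beams, form $\bu_r(\cA)$ by setting the entries of $\bb_{r-1}$ outside $\cA$ to zero and normalizing to unit length. If the entries in $\cA$ all vanish, take the normalized indicator vector of $\cA$ instead. The \emph{score} and the \emph{usage} of beam $l$ are
\[
T_l(r,\cA)=\sum_{s=1}^r|u_{s,l}(\cA)|^2,\qquad U_l=\sum_t|w_{t,l}|^2,
\]
where $t$ runs over the symbols received so far. Note that all terms of the score are recomputed when $\cA$ shrinks. The procedure is given in Algorithm~1. Step~3 rejects beams on a fixed schedule. Step~2 exploits sparsity, and is switched off by taking $r_0=0$.

\begin{algorithm}[t]
\caption{Null-steering beam training}
\textbf{Input:} Positive integers $n_2\ge\cdots\ge n_L$, an integer $0\le r_0\le n_L$, and a quota $m>0$.\\
\textbf{Initialize:} $\cA=\{1,\dots,L\}$ and $\bb_0=\mathbf 0$.\\
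\textbf{for} $r=1,2,\dots$, until $|\cA|=1$, \textbf{do}
\begin{enumerate}
\item Receive $|\cA|-1$ symbols, with $\bw_t$ running through an orthonormal basis of the vectors supported on $\cA$ and orthogonal to $\bu_r(\cA)$. Compute $\bb_r$.
\item While $r\le r_0$, $|\cA|\ge2$ and some $l\in\cA$ has $U_l\ge m$, discard one such $l$ from $\cA$.
\item While $|\cA|\ge2$ and $r\ge n_{|\cA|}$, discard from $\cA$ one beam with the lowest score $T_l(r,\cA)$.
\end{enumerate}
\textbf{end}\\
\textbf{Output:} The remaining element $\hat l$ of $\cA$.
\end{algorithm}

If beam $l$ is discarded in round $r_l$, the algorithm uses $\sum_{l\ne\hat l}r_l$ symbols. For $r_0=0$ this is $\sum_{k=2}^Ln_k$, whereas successive rejects with the same schedule uses $n_2+\sum_{k=2}^Ln_k$. Let $J=\sum_t|\bw_t^\dag\bx|^2$ be the total signal energy collected.

\begin{lemma}\label{lem:energy}
If Algorithm 1 always uses at most $N$ symbols, then for every $\bx$ and $\eta$,
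\[
\Pr\{J\ge\eta\}\le\exp\big(-\eta+2\|\bx\|\sqrt N+\|\bx\|^2\big).
\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
Pad the run to $N$ symbols with $\bw_t=\mathbf0$. The vectors used in round $r$ are orthonormal and orthogonal to $\bb_{r-1}$. Hence $\|\bb_r\|^2-\|\bb_{r-1}\|^2$ is the sum of $|y_t|^2$ over that round, a Pythagorean step familiar from \cite{blackwell}. The final output $\bb$ thus satisfies $\|\bb\|\le\|\mathbf y\|$. The likelihood ratio of the run under $\bx$ against the zero channel is
\begin{equation}\label{lr}
\exp\big(2\re(\bx^\dag\bb)-J\big).
\end{equation}
Therefore $\Pr\{J\ge\eta\}\le e^{-\eta}\,\mathbb E_{\mathbf0}e^{2\|\bx\|\|\mathbf y\|}$. Under the zero channel, $\mathbf y\sim\mathcal{CN}(\mathbf0,\mathbf I_N)$. Gaussian concentration for Lipschitz functions \cite[Thm.~5.5]{blm} gives $\mathbb E_{\mathbf0}e^{\lambda\|\mathbf y\|}\le e^{\lambda\sqrt N+\lambda^2/4}$ for $\lambda\ge0$. Take $\lambda=2\|\bx\|$.
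\end{proof}

Next we need the quantity that governs successive rejects for Gaussian bandits \cite{iqw,kk} (see also \cite{wtp}):
\begin{equation}\label{gamma}
\Gamma_k=\min_{\theta\in\mathbb R}\Big[\theta^2+\sum_{l=2}^k(\delta_{(l)}-\theta)_+^2\Big]\ \ge\ \frac{k-1}k\,\bar\delta_k^{\,2}.
\end{equation}
Here $\bar\delta_k\ge\delta$ is the average of $\delta_{(2)},\dots,\delta_{(k)}$. The inequality holds because, by convexity, the sum is at least $(k-1)(\bar\delta_k-\theta)_+^2$.

\begin{lemma}\label{lem:geom}
(a) If Step 3 discards the optimal beam from a set of size $k$, then $J\ge n_k\Gamma_k$.

(b) Let $S>1$, $\bx\in\cX_S$ and $r_0\le mS/(S-1)$. If Step 2 discards the optimal beam, then $J\ge m\delta^2$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Suppose that $i=l_{\rm opt}$ is discarded from $\cA$ in round $r$. Let $\cA_s\supseteq\cA$ be the set used in Step 1 of round $s\le r$. A set in a subscript denotes restriction to those coordinates.

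(a) Round $s$ collects the energy $\min_{\lambda\in\mathbb C}\|\bx_{\cA_s}-\lambda\bu_s(\cA_s)\|^2$. The restriction of $\bu_s(\cA_s)$ to $\cA$ is a multiple, possibly zero, of $\bu_s(\cA)$. Dropping the other coordinates shows that this energy is at least $\|\bx_\cA\|^2-|\bu_s(\cA)^\dag\bx|^2$. By the triangle inequality in $\mathbb C^r$,
\[
\Big(\sum_{s\le r}|\bu_s(\cA)^\dag\bx|^2\Big)^{1/2}\le\sum_{l\in\cA}a_l\sqrt{T_l(r,\cA)}.
\]
The numbers $v_l=\sqrt{T_l(r,\cA)/r}$, $l\in\cA$, form a unit vector. With $\lambda=\sum_{l\in\cA}a_lv_l\ge0$, we obtain
\[
J\ge r\big(\|\bx_\cA\|^2-\lambda^2\big)=r\sum_{l\in\cA}(a_l-\lambda v_l)^2.
\]
Put $\theta=a_i-\lambda v_i$. Since $v_l\ge v_i$, we have $\lambda v_l-a_l\ge(a_i-a_l)-\theta$ for $l\in\cA$. The $k-1$ nonzero gaps $a_i-a_l$, in increasing order, are at least $\delta_{(2)},\dots,\delta_{(k)}$. So the last sum is at least $\Gamma_k$, and $r\ge n_k$.

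(b) Write $\bu_s=\bu_s(\cA_s)$ and $p_s=|u_{s,i}|^2$. The sum of $\bw_t\bw_t^\dag$ over the first $r$ rounds is $\mathbf W=\sum_{s\le r}(\mathbf I_{\cA_s}-\bu_s\bu_s^\dag)$. The usage at this time is $U=W_{ii}=\sum_s(1-p_s)\ge m$, and $\sum_sp_s\le r_0-m\le U/(S-1)$. Let $\rho^2=\sum_{l\ne i}a_l^2\le(S-1)a_{(2)}^2$. The Cauchy--Schwarz inequality gives
\begin{align*}
|(\mathbf W\bx)_i|&\ge a_iU-\rho\sum_s\sqrt{p_s(1-p_s)}\\
&\ge a_iU-\rho U/\sqrt{S-1}\ \ge\ \delta U.
\end{align*}
As $\mathbf W\succeq0$, also $|(\mathbf W\bx)_i|^2\le U\,\bx^\dag\mathbf W\bx\le UJ$. Hence $J\ge U\delta^2\ge m\delta^2$.
\end{proof}

\begin{proposition}\label{prop:ach}
(a) Let $\tau_2\ge\cdots\ge\tau_L>0$ and $\sum_k\tau_k\le1$. With $r_0=0$ and $n_k=\lfloor\tau_kN\rfloor$, Algorithm 1 satisfies $E(\bx)\ge\min_k\tau_k\Gamma_k$ on every channel.

(b) For real $S\ge2$, let
\begin{gather*}
B_S=L-1+H_{\lfloor S\rfloor-1}+\frac{S-\lfloor S\rfloor}{S-1},\\
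r_0=\Big\lfloor\frac{S}{S-1}\cdot\frac{N-L}{B_S}\Big\rfloor,\qquad m=\frac{S-1}S\,r_0,
\end{gather*}
and $n_k=\max\{r_0,\lceil km/(k-1)\rceil\}$. If $r_0\ge1$, Algorithm 1 uses at most $N$ symbols, and for $\bx\in\cX_S$,
\begin{equation}\label{finite}
p_{\rm miss}\le\exp\big(-m\delta^2+2\|\bx\|\sqrt N+\|\bx\|^2\big).
\end{equation}
In particular, $G(\cX_S)\ge2L/B_S$.
\end{proposition}
\begin{proof}[\textbf{Proof}]
Both error bounds follow from Lemmas \ref{lem:energy} and \ref{lem:geom}, since in (b) we have $n_k\Gamma_k\ge m\delta^2$ by \eqref{gamma}. It remains to check the budget in (b).

Let $r^*$ be $r_0$, or the last round if the algorithm stops earlier. Consider the moment just after Step 2 of round $r^*$, when $k$ beams remain. Step 3 has not yet discarded a beam. Put $P_l=\sum_{s\le r^*}|u_{s,l}(\cA_s)|^2$. Then $\sum_lP_l=r^*$, and beam $l$ has been active for $U_l+P_l$ rounds. Every beam entering a round so far had usage below $m$, so $U_l<m+1$ for all $l$.

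Let $\Pi$ be the sum of $P_l$ over the discarded beams. If $k=1$, then $\Pi=r^*-P_{\hat l}=U_{\hat l}<m+1$. If $k\ge2$, then $r^*=r_0$ and every survivor has $P_l>r_0-m=m/(S-1)$, so that $0\le\Pi<m(S-k)/(S-1)$. In both cases,
\[
k<S\qquad\text{and}\qquad\Pi\le m\frac{S-k}{S-1}+1.
\]
The remaining discards occur in rounds $n_j=\lceil jm/(j-1)\rceil$, $2\le j\le k$. The number of symbols is therefore at most
\begin{multline*}
(L-k)(m+1)+\Pi+\sum_{j=2}^kn_j\\
\le L+m\Big(L-1+H_{k-1}+\frac{S-k}{S-1}\Big).
\end{multline*}
The bracket is nondecreasing over the integers $1\le k\le S$, so it is at most $B_S$. Finally, $L+mB_S\le N$.
\end{proof}

We can now compare Algorithm 1 with \cite{tang} on each channel. Suppose that codebook-limited successive rejects reduces $k$ beams to $k-1$ after about $\tau_kN$ symbols per beam, where $\tau_2+\sum_k\tau_k=1$. Its exponent is at most $\min_k\tau_k\Gamma_k$, as we verify after Lemma \ref{lem:com}. Algorithm 1 can afford the fractions $\tau_k/(1-\tau_2)$, so its exponent is at least $1/(1-\tau_2)$ times as large on \emph{every} channel. The schedule of \cite{tang} is $\tau_k=1/(k(H_L-\frac12))$, for which this factor is $(2H_L-1)/(2H_L-2)$.

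\section{Performance Limits and Optimality Analysis}
In this section, we bound the performance of arbitrary algorithms and show that Algorithm 1 meets the bounds. We begin with a standard change of measure.

\begin{lemma}\label{lem:com}
Run an algorithm on the observations $y_t=\mu_t+z_t$, where $\mu_t$ is determined by the past and by $\bw_t$, and is bounded uniformly in $t$ and $N$. Call the resulting law $\mathbb Q$, and let $D(\bx)=\frac1N\sum_t|\mu_t-\bw_t^\dag\bx|^2$. If $E(\bx)>\eta$, then
\[
\mathbb Q\{\hat l\ne l_{\rm opt}(\bx),\ D(\bx)\le\eta\}\to0.
\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
The log-likelihood ratio of channel $\bx$ against $\mathbb Q$ is $-ND(\bx)+M$, where $M=2\re\sum_t\bar z_t(\bw_t^\dag\bx-\mu_t)$ has mean zero and variance $O(N)$ under $\mathbb Q$. The stated probability is thus at most $e^{N\eta+N^{2/3}}p_{\rm miss}+\mathbb Q\{M<-N^{2/3}\}$, which tends to zero.
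\end{proof}

To verify the claim about successive rejects, keep the phases of $\bx$ and move the $k$ largest amplitudes so that the optimal beam becomes strictly the weakest of them. By \eqref{gamma}, the squared distance can be arbitrarily close to $\Gamma_k$. Let $\mu_t$ follow this modified channel for the first $\tau_kN$ symbols of each beam, and follow $\bx$ afterwards. By the law of large numbers, the optimal beam is discarded with $\mathbb Q$-probability tending to one. Lemma \ref{lem:com} gives $E(\bx)\le\tau_k\Gamma_k$.

For general algorithms, we use a reference channel whose gaps lie on widely separated scales, as in \cite{goldberger,kk}. We perturb it in orthogonal directions, which lets us handle arbitrary $\bw_t$. Fix an integer $2\le S\le L$ and a small $\epsilon>0$. For $2\le k\le S$, put
\[
\lambda_k=\epsilon^{2(S-k)+1},\qquad\bv_k=\be_k-\frac1k\sum_{l\le k}\be_l,
\]
and for $k>S$ put $\lambda_k=1/\epsilon$ and $\bv_k=\be_k$. Define
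\begin{gather*}
\bq=(1,\,1-\epsilon\lambda_2,\dots,1-\epsilon\lambda_S,\,0,\dots,0)^T,\\
\bx^{(k)}=\bq+\lambda_k\bv_k\ \ (k\le S),\qquad\bx^{(k)}=\lambda_k\bv_k\ \ (k>S).
\end{gather*}
These channels have at most $S$ nonzero entries. Beam $1$ is optimal for $\bq$. Beam $k$ is optimal for $\bx^{(k)}$, with $\delta\ge(1-\epsilon)\lambda_k$.

\begin{lemma}\label{lem:orth}
Let $\gamma_2,\dots,\gamma_L\ge0$. Suppose that, for all small $\epsilon$, $E(\bq)>0$ and $E(\bx^{(k)})>\gamma_k\lambda_k^2$ for every $k$. Then
\begin{equation}\label{bessel}
\sum_{k=2}^S\frac k{k-1}\gamma_k+\sum_{k>S}\gamma_k\le1.
\end{equation}
For a codebook-limited algorithm, this holds even with the first sum multiplied by $S/(S-1)$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Take $\mu_t=\bw_t^\dag\bq$. With probability tending to one, $\hat l=1$ and, by Lemma \ref{lem:com}, $D(\bx^{(k)})>\gamma_k\lambda_k^2$ for all $k$. On this event,
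\[
\frac1N\sum_t|\bw_t^\dag\bv_k|^2\ge\gamma_k-O(\epsilon),\qquad k=2,\dots,L.
\]
The $\bv_k$ are orthogonal, with $\|\bv_k\|^2=(k-1)/k$ for $k\le S$. Bessel's inequality gives $\sum_k|\bw_t^\dag\bv_k|^2/\|\bv_k\|^2\le1$. Averaging over $t$ and letting $\epsilon\to0$ proves \eqref{bessel}.

The vectors $\bv_2,\dots,\bv_S$ span the zero-sum vectors on the first $S$ coordinates. If $\bw_t=\be_l$ with $l\le S$, the terms with $k\le S$ therefore add up to $1-1/S$, and the others vanish. If $l>S$, the terms with $k\le S$ vanish. This proves the last claim.
\end{proof}

The following proposition is our main result.

\begin{proposition}\label{prop:main}
(a) For every integer $2\le S\le L$, the largest gain of any algorithm on $\cX_S$ is
\[
\max G(\cX_S)=\frac{2L}{L-1+H_{S-1}}.
\]
Codebook-limited algorithms have $G(\cX_S)\le2L/(L+\frac S{S-1}H_{S-1})$. Both statements also hold for the class of channels with at most $S$ nonzero entries.

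(b) For ideal beams, $\max G(\cX_1)=2$. Codebook-limited algorithms have $G(\cX_1)\le2L/(L+1)$.

Algorithm 1 attains each of these maxima.
\end{proposition}
\begin{proof}[\textbf{Proof}]
Proposition \ref{prop:ach}(b) attains the stated values, with $S=2$ in part (b). For the converses, take any algorithm with gain $G>0$ on the class in question, and let $0<c<G/(2L)$.

(a) Lemma \ref{lem:orth} applies with all $\gamma_k=c$. Since $\sum_{k=2}^S\frac k{k-1}=S-1+H_{S-1}$, both bounds follow.

(b) Let $0<\epsilon<\sqrt c$ and $c'=(\sqrt c-\epsilon)^2$. If $|\mu_t|\le\epsilon$, then $\sqrt{D(\be_l)}\le\sqrt{U_l/N}+\epsilon$. Apply Lemma \ref{lem:com} to the channels $\be_l$ and $\epsilon\be_l$. With probability tending to one,
\begin{equation}\label{losers}
U_l\ge c'N\ \text{ and }\ D(\epsilon\be_l)>c\epsilon^2\quad\text{for all }l\ne\hat l.
\end{equation}

Set $\mu_t=0$ up to and including the first symbol after which at least $L-1$ beams have usage at least $c'N$. Let $j$ be a beam that reaches this level at that symbol, and set $\mu_t=\epsilon\bw_t^\dag\be_j$ afterwards. On the event \eqref{losers}, such a symbol exists, and $D(\epsilon\be_j)\le\epsilon^2(c'+1/N)<c\epsilon^2$ for large $N$. Hence $\hat l=j$, so all $L$ usages are at least $c'N$. They sum to at most $N$, and letting $\epsilon\to0$ gives $c\le1/L$.

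For a codebook-limited algorithm, take instead $\mu_t=\frac\epsilon2\bw_t^\dag(\be_1+\be_2)$. Then $D(\epsilon\be_1)=D(\epsilon\be_2)=\epsilon^2(U_1+U_2)/(4N)$. By \eqref{losers}, $U_1+U_2>4cN$, and at least $L-3$ further beams have usage at least $c'N$. Letting $\epsilon\to0$ gives $c\le1/(L+1)$.
\end{proof}

Since $B_{13/3}=L+14/15$, Lemma \ref{lem:sp} now gives, for the single-path model of \cite{tang},
\begin{equation}\label{single}
\frac{2L}{L+14/15}\le\max G(\cX_{\rm sp})\le2.
\end{equation}
The lower bound exceeds the gain of every codebook-limited algorithm.

The analysis in \cite{tang} is aimed at channels on which only a few beams compete. To describe what can be gained by favoring such channels, put $\delta_{(L+1)}=\infty$ and define
\[
c_k=\lim_{R\to\infty}\inf\big\{E(\bx)/\delta^2:\ \delta_{(k+1)}\ge R\delta\big\}.
\]
This is the normalized exponent guaranteed when at most $k$ beams compete. Clearly $c_2\ge\cdots\ge c_L$.

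\begin{proposition}\label{prop:region}
(a) Let $\gamma_2\ge\cdots\ge\gamma_L>0$. Some algorithm has $c_k\ge\gamma_k$ for all $k$ if and only if
\begin{equation}\label{region}
\sum_{k=2}^L\frac k{k-1}\gamma_k\le1.
\end{equation}
A codebook-limited algorithm requires this sum to be at most $1-1/L$.

(b) Under the normalization of \cite{kk}, the optimum over all algorithms is
\[
\max\ \inf_{\bx}\ E(\bx)\sum_{l=2}^L\delta_{(l)}^{-2}=\Big(\sum_{k=2}^L\frac k{(k-1)^2}\Big)^{-1}.
\]
\end{proposition}
\begin{proof}[\textbf{Proof}]
(a) If \eqref{region} holds, use Proposition \ref{prop:ach}(a) with $\tau_j=j\gamma_j/(j-1)$. By \eqref{gamma},
\begin{equation}\label{meangap}
E(\bx)\ge\min_j\gamma_j\bar\delta_j^{\,2}.
\end{equation}
The terms with $j\le k$ are at least $\gamma_k\delta^2$. If $\delta_{(k+1)}\ge R\delta$, those with $j>k$ are at least $\gamma_L(R\delta/L)^2$. Thus $c_k\ge\gamma_k$.

Conversely, take $S=L$ in the construction above. Then $\bq$ has $\delta_{(3)}\ge\delta/\epsilon$, and $\bx^{(k)}$ has $\delta_{(k+1)}\ge\delta/\epsilon$. Lemma \ref{lem:orth} therefore applies with any constants slightly below the $\gamma_k$, which gives both necessary conditions.

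(b) If the infimum equals $\kappa>0$, then $c_k\ge\kappa/(k-1)$, and \eqref{region} gives the upper bound. For the lower bound, let $\kappa$ be the stated value and take $\gamma_j=\kappa/(j-1)$ in \eqref{meangap}. By convexity, $(j-1)\bar\delta_j^{-2}\le\sum_{l=2}^L\delta_{(l)}^{-2}$, which completes the proof.
\end{proof}

Finally, we consider two beams. Here the result holds channel by channel, and we can also measure the value of amplitude control.

\begin{proposition}\label{prop:two}
Let $L=2$.

(a) Algorithm 1 with $r_0=0$ and $n_2=N$ has $E(\bx)=\delta^2/2$ on every channel. A fully digital receiver whose error probability vanishes on all channels cannot do better on any channel.

(b) If only phases can be adjusted, that is, $|w_{t,1}|=|w_{t,2}|=1/\sqrt2$, then $\max G(\cX_2)=16/9$.
\end{proposition}
\begin{proof}[\textbf{Proof}]
(a) Proposition \ref{prop:ach}(a) gives $E(\bx)\ge\Gamma_2=\delta^2/2$. Conversely, moving the two amplitudes just past their midpoint gives a channel $\bq$ with the other optimal beam and with $\|\bx-\bq\|^2$ arbitrarily close to $\delta^2/2$. For a digital receiver run on $\bq$, the proof of Lemma \ref{lem:com} applies with $D(\bx)=\|\bx-\bq\|^2$. Hence its exponent, and so that of Algorithm 1, is at most $\delta^2/2$.

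(b) For the converse, we use a division into thirds reminiscent of Berlekamp's bound for feedback codes \cite{berlekamp}. Let $3$ divide $N$, and set $\mu_t=\frac13\bw_t^\dag\be_1$ for $t\le2N/3$. Choose $s\in\{\pm1\}$ with $s\re\sum_{t\le2N/3}w_{t,1}\bar w_{t,2}\ge0$, and set $\mu_t=\frac s3\bw_t^\dag\be_2$ afterwards. On every run,
\begin{align*}
D(\be_1)&\le\tfrac12\big(\tfrac23\cdot\tfrac49+\tfrac13\cdot\tfrac{16}9\big)=\tfrac49,\\
D(s\be_2)&\le\tfrac12\big(\tfrac23\cdot\tfrac{10}9+\tfrac13\cdot\tfrac49\big)=\tfrac49.
\end{align*}
The output is wrong for one of these two channels. By Lemma \ref{lem:com}, one of $\be_1,\be_2,-\be_2$ has exponent at most $4/9$, so $G\le16/9$.

To attain this value, write the current matched-filter outputs as $b_l=|b_l|\omega_l$ with $|\omega_l|=1$. Receive the next symbol with $\bw=(\omega_1,-\omega_2)^T/\sqrt2$, and at the end select the larger $|b_l|$. By symmetry and a rotation of each coordinate, assume $\bx=(a_1,a_2)^T$ with $a_1=a_2+\delta$. Let $\psi(v)=\sqrt{|v|^2+N}$, $\psi_l=\psi(b_l)$, and
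\[
V=a_2\psi(b_1+b_2)+\tfrac\delta3\min\{\psi_1+2\psi_2,\ 2\psi_1+\psi_2\}.
\]
Initially $V=a_1\sqrt N$. An error implies $\psi_1\le\psi_2$ at the end, and then $V\ge a_2|b_1+b_2|+\delta|b_1|\ge\re(\bx^\dag\bb)$.

We have $\psi(v+e)\le\psi(v)+\re(\bar ve)/\psi(v)+|e|^2/(2\sqrt N)$. Bounding the minimum by its currently smaller branch, one symbol increases $V$ by at most $\re(gy)+C|y|^2/\sqrt N$. Here $C$ depends only on $\bx$, and
\[
\sqrt2\,g=a_2\zeta+\frac{\delta\beta}3,\qquad\zeta=\frac{\overline{(b_1+b_2)}\,(\omega_1-\omega_2)}{\psi(b_1+b_2)}.
\]
With $\rho_l=|b_l|/\psi_l\in[0,1]$, the number $\beta$ equals $\rho_1-2\rho_2$ if $\rho_1\ge\rho_2$, and $2\rho_1-\rho_2$ otherwise. Thus $|\beta|\le1$.

Put $\chi=1-\re(\bar\omega_1\omega_2)$. Then $|\zeta|^2\le2\chi$. The numerator of $\zeta$ has real part $(|b_1|-|b_2|)\chi$, so $|\re\zeta|\le\chi$. Consequently,
\begin{align*}
2|g|^2&\le2a_2^2\chi+\tfrac23a_2\delta\chi+\tfrac19\delta^2\\
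&\le2a_1a_2\chi+\tfrac19\delta^2=2|\bw^\dag\bx|^2-\tfrac89\delta^2.
\end{align*}
With $\nu=2C/\sqrt N$, the ratio \eqref{lr} is therefore bounded on the error event by
\[
e^{-\frac49N\delta^2+2a_1\sqrt N}\prod_{t=1}^Ne^{2\re(g_ty_t)-|g_t|^2+\nu|y_t|^2}.
\]
The $g_t$ are bounded and determined by the past. Under the zero channel, each factor of the product has conditional mean $(1-\nu)^{-1}e^{\nu|g_t|^2/(1-\nu)}=1+O(N^{-1/2})$. Hence $p_{\rm miss}\le\exp(-\frac49N\delta^2+O(\sqrt N))$, and $G\ge16/9$.
\end{proof}

If the phases of $x_1$ and $x_2$ were known, one fixed equal-power difference beam would attain $\delta^2/2$. Unknown phases thus cost nothing in the exponent with amplitude control, and a factor of $8/9$ in the worst case without it.

\section{Numerical Comparison}
In this section, we evaluate the formulas above; no simulation is involved. Table \ref{tab} lists the gains. The row for \cite{tang} is the upper bound $2L\tau_L\Gamma_L/\delta^2$ on ideal-beam channels. It shows that this algorithm can be worse than exhaustive search when the path points at a beam center. The advantage of null steering is largest when few beams are compared.

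\begin{table}[h]
\centering
\caption{Gain over exhaustive search, to two decimals}
\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lccccc}
\hline
Number of beams $L$&2&4&8&16&64\\
\hline
\multicolumn{6}{l}{\emph{All channels}}\\
Algorithm of \cite{tang}, at most&1&0.95&0.79&0.65&0.46\\
Optimized bound of \cite{iqw}&1&1.17&1.38&1.57&1.84\\
Codebook-limited, at most&1&1.24&1.46&1.64&1.86\\
Algorithm 1 (optimal)&2&1.66&1.67&1.75&1.89\\
\hline
\multicolumn{6}{l}{\emph{Single path, DFT codebook}}\\
Algorithm 1, at least&2&1.66&1.79&1.89&1.97\\
\hline
\multicolumn{6}{l}{\emph{Ideal beams}}\\
Two-stage bound of \cite{li}&1&1.14&1.26&1.39&1.62\\
Algorithm 1 (optimal)&2&2&2&2&2\\
\hline
\end{tabular}
\end{table}

The table reports worst cases, and other schedules gain more near a tie. The example in \cite{tang}, with $L=64$ and angle $0.47$, is such a channel: the term $k=2$ attains $\min_k\tau_k\Gamma_k$. The exponents reported there are in the ratio $7.5$. With the same proportions, Algorithm 1 attains at least $L/(2H_L-2)\approx8.5$ times the exponent of exhaustive search.

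\section{Conclusions}
In this paper, we determined the largest factor by which a single RF chain can improve the misalignment exponent of exhaustive search on all channels, and on all channels of a given sparsity, for every orthonormal codebook. The factor is attained by keeping a null on the channel estimate, and it cannot be reached by reallocating symbols among the codebook beams. The optimality results are asymptotic in $N$, and the bound \eqref{finite} can be loose for short training. For off-grid single-path channels, \eqref{single} brackets the optimum but does not identify it. Closing that gap, and finding the optimum for constant-modulus antenna weights, remain open.

\end{document}
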